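# Cyclic Margins Make the Crammer–Singer Support Vector Machine Fisher Consistent

Claude

*Autonomous unpublished manuscript*

The multicategory support vector machine (SVM) of Crammer and Singer fits linearly separable classes correctly but is not Fisher consistent. The Fisher consistent reinforced SVMs have the opposite defect. We show that an arbitrarily small change in the required margins makes the Crammer–Singer loss Fisher consistent, for any number $k\ge3$ of classes and without a dominating class. The new machine keeps the argmax rule and the same quadratic program, apart from its linear term. We give a sharp excess risk bound, and we determine all margin matrices that are Fisher consistent for some decision rule. We also show that the usual constructions cannot do as well. Suppose a convex piecewise linear loss on $k$ sum-to-zero scores is Fisher consistent and fits linearly separable data correctly under the argmax rule. Then it is not a sum of hinges. If it is symmetric in the labels, writing it as a sum of maxima takes exponentially many affine functions, whereas the new loss uses $k$.

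**Key Words:** Assignment problem; Excess risk; Fisher consistency; Hinge loss; Multicategory classification.

## 1. INTRODUCTION

The binary hinge loss has two basic properties. Minimized over all functions, it yields the Bayes rule; this is Fisher consistency. Minimized over linear functions, it makes no errors on linearly separable data. The first property matters when the function class is large, and the second when it is small.

The classical simultaneous extensions to $k\ge3$ classes each keep one of the two. The losses of Weston and Watkins (1999) and Crammer and Singer (2001) keep the second, but are not Fisher consistent (Zhang 2004; Liu 2007; Tewari and Bartlett 2007). The loss of Lee, Lin, and Wahba (2004) keeps the first. Liu and Yuan (2011) placed it in a family of reinforced losses with weight $\gamma$, and proved Fisher consistency exactly for $\gamma\le1/2$. They also found that, with a linear kernel, the consistent choice $\gamma=0$ was the least accurate in their simulation. Doğan, Glasmachers, and Igel (2016) gave further examples in which Fisher consistent machines fail in low-dimensional feature spaces.

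The loss of Fathony et al. (2016) and Duchi, Khosravi, and Ruan (2018) has both properties. It is a maximum of $2^k-1$ affine functions, one for each nonempty set of labels, and can be evaluated by sorting. The question remains whether an ordinary SVM, with one margin constraint for each competing class, can have both.

In this article we show that it can. We place the labels on a circle, and let the margin required against a competing label decrease with its clockwise distance from the true label. However slight this decrease, the Crammer–Singer loss becomes Fisher consistent. We then find all margins that have this effect. Finally, we prove that no sum of hinges on $k$ scores has both properties, and that a symmetric loss with both needs exponentially many constraints in the usual slack formulation. Thus the failure of the consistent reinforced machines on separable data cannot be removed by adding or reweighting hinge terms.

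Label-dependent margins are standard in structured prediction, where they are set equal to the misclassification costs (Taskar, Guestrin, and Koller 2003). Nowak-Vila, Rudi, and Bach (2022) and Fei and Luo (2026) studied the consistency of that choice, which fails for the 0–1 loss. Here the costs remain equal and only the margins change. Tan and Zhang (2020) constructed other consistent hinge-like losses by extending a linear loss from the simplex. To our knowledge, none of these works obtains a Fisher consistent loss of Crammer–Singer form for ordinary classification with $k\ge3$.

Section 2 introduces the loss and states the main results. Section 3 treats computation and convergence. Section 4 works out two examples, and Section 5 gives some discussion. The proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 CYCLIC HINGE LOSSES

Let $k\ge3$, and let $\mathbf f=(f_1,\dots,f_k)$ be a vector of scores. For a real $k\times k$ matrix $\Delta$ with zero diagonal, define

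$$V_\Delta(\mathbf f,y)=\max_{1\le j\le k}\{\Delta_{yj}+f_j-f_y\}. \tag{2.1}$$

The entry $\Delta_{yj}$ is the margin by which the true label $y$ should beat label $j$. The Crammer–Singer loss takes $\Delta_{yj}=1$ for all $j\ne y$. Adding a constant to all scores does not change (2.1), so we may impose $\sum_jf_j=0$ whenever convenient.

Let $d(y,j)\in\{0,\dots,k-1\}$ be the residue of $j-y$ modulo $k$. For $\theta\in[0,1]$, the *cyclic hinge loss* is

$$V_\theta(\mathbf f,y)=\Big[\max_{j\ne y}\Big\{1-\frac{\theta\,d(y,j)}{k}+f_j-f_y\Big\}\Big]_+ . \tag{2.2}$$

Thus $V_0$ is the Crammer–Singer loss, and $V_0-\theta\le V_\theta\le V_0$.

This loss is related to the reinforced loss of Liu and Yuan (2011), which is defined on sum-to-zero vectors $\mathbf u$ by

$$\gamma[k-1-u_y]_++(1-\gamma)\sum_{j\ne y}[1+u_j]_+. \tag{2.3}$$

Put $u_j=k(f_j-f_{j+1})$, with indices modulo $k$. Then $kV_1(\mathbf f,y)$ is the largest sum of $1+u_j$ over a run of at most $k-1$ consecutive labels ending at $y-1$, the empty run included. Hence

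$$[k-1-u_y]_+\le kV_1(\mathbf f,y)\le\sum_{j\ne y}[1+u_j]_+ .$$

In these coordinates the cyclic loss also lies between the two components of (2.3). It uses a maximum of partial sums in place of a weighted average.

### 2.2 FISHER CONSISTENCY

For a vector $\mathbf p$ of conditional class probabilities, write

$$L(\mathbf f;\mathbf p)=\sum_yp_yV(\mathbf f,y),\qquad L^*(\mathbf p)=\min_{\mathbf f}L(\mathbf f;\mathbf p),\qquad p_{\max}=\max_yp_y.$$

A decision rule is a map $\psi$ from score vectors to labels. A loss $V$ is *Fisher consistent for $\psi$* if $p_{\psi(\mathbf f)}=p_{\max}$ whenever $\mathbf f$ minimizes $L(\cdot;\mathbf p)$. When no rule is named, we mean the argmax rule with every way of breaking ties.

**Theorem 1.** *Let $k\ge3$ and $0<\theta\le1$. Then $V_\theta$ is Fisher consistent, and*

$$L^*(\mathbf p)=\min\{1-\theta p_{\max},\ (2-\theta)(1-p_{\max})\}.$$

*For every probability vector $\mathbf p$, every $\mathbf f$, and every $\hat y\in\operatorname{argmax}_jf_j$,*

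$$p_{\max}-p_{\hat y}\le\frac k\theta\,\{L(\mathbf f;\mathbf p)-L^*(\mathbf p)\}. \tag{2.4}$$

*The constant $k/\theta$ cannot be reduced.*

When $p_{\max}<1/2$, the Crammer–Singer risk is minimized by tying all the scores. The cyclic margins always break this tie in favor of a Bayes label. At $\theta=1$, the minimal risk equals the Bayes error $1-p_{\max}$.

### 2.3 ALL FISHER CONSISTENT MARGINS

The circle in (2.2) is forced. For a set $S$ of labels and a permutation $\sigma$ of $S$, call $\sum_{y\in S}\Delta_{y\sigma(y)}$ the *weight* of $\sigma$. Given an arrangement of all labels on a directed circle, the *successor permutation* of $S$ sends each member of $S$ to the next member of $S$.

**Theorem 2.** *The loss $V_\Delta$ is Fisher consistent for some decision rule if and only if the labels can be arranged on a directed circle so that, for every nonempty $S$, the successor permutation is the unique permutation of $S$ of maximum weight.*

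For each arrangement, the condition is a finite system of strict linear inequalities in $\Delta$. The consistent margin matrices therefore form $(k-1)!$ disjoint open convex cones. The margins in (2.2) belong to the cone of the order $1,\dots,k$: a permutation that moves $m$ labels and makes $w$ turns of the circle has weight $m-\theta w$. Relabeling and letting $\theta\to0$ shows that the Crammer–Singer matrix is on the boundary of every cone.

No matrix with $\Delta_{yj}=\Delta_{jy}$ belongs to a cone, because a cycle and its reverse then have equal weight. For $k=3$, a matrix near the Crammer–Singer matrix is consistent for some rule exactly when

$$\Delta_{12}+\Delta_{23}+\Delta_{31}\ne\Delta_{13}+\Delta_{32}+\Delta_{21}.$$

### 2.4 LINEAR LEARNING

We call $V$ a *piecewise linear loss* if each $V(\cdot,y)$ is a maximum of finitely many affine functions on $\mathbb R^k$, has minimum zero, and is unchanged by adding a constant to all scores. Losses on sum-to-zero vectors are included by centering the scores. The loss is *symmetric* if it is unchanged when labels and scores are permuted together. It is a *sum of hinges* if each $V(\cdot,y)$ is a finite sum of terms $[\mathbf a^T\mathbf f+b]_+$, with coefficients that may depend on $y$. The Weston–Watkins loss and all the losses (2.3) are sums of hinges.

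A distribution with finite support is *linearly separable* if some affine score function has the correct label as its unique argmax at every support point. We call $V$ *linearly consistent* if, for each such distribution, at least one minimizer of the expected loss over affine functions gives the correct label a largest score at every support point. This is a weak form of the realizable consistency of Long and Servedio (2013).

The cyclic losses are linearly consistent. A large multiple of a separating function has zero loss, and all margins in (2.2) are positive, so every minimizer is correct.

**Theorem 3.** *Let $k\ge3$, and let $V$ be a piecewise linear loss that is both Fisher consistent and linearly consistent.*

*(a) The loss $V$ is not a sum of hinges.*

*(b) Suppose that $V$ is symmetric, and that $V(\cdot,y)$ is written as a sum of maxima of affine functions, using $N$ affine functions in all. Then $N(N-1)\ge2^k-2k$.*

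In the usual SVM formulation, each maximum is a slack variable and each affine function is a constraint. By part (b), symmetry requires at least about $2^{k/2}$ constraints per observation. The cyclic loss has $k$. Part (a) assumes no symmetry, so no change of margins can give the Weston–Watkins loss both properties.

## 3. COMPUTATION AND CONVERGENCE

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$. Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $K(\mathbf x,\mathbf x)\le1$. For $\lambda>0$, let $\hat{\mathbf f}$ minimize

$$\frac1n\sum_{i=1}^nV_\theta(\mathbf f(\mathbf x_i),y_i)+\lambda\|\mathbf f\|^2,\qquad\|\mathbf f\|^2=\sum_j\|f_j\|_{\mathcal H}^2, \tag{3.1}$$

over $\mathcal H^k$. We use no separate intercept. The solution sums to zero automatically.

Let $\Delta$ denote the margins in (2.2), and put $v_{ij}=I(y_i=j)-\alpha_{ij}$. The dual of (3.1) is

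$$\max_{\boldsymbol\alpha}\ \sum_{i,j}\alpha_{ij}\Delta_{y_ij}-\frac1{4n\lambda}\sum_j\sum_{i,i'}v_{ij}v_{i'j}K(\mathbf x_i,\mathbf x_{i'}),\qquad\alpha_{ij}\ge0,\quad\sum_j\alpha_{ij}=1,$$

and $\hat f_j=(2n\lambda)^{-1}\sum_iv_{ij}K(\mathbf x_i,\cdot)$. This is the Crammer–Singer program with a different linear term.

Write $\operatorname{err}(\mathbf f)$ for the error of the argmax rule and $\operatorname{err}^*$ for the Bayes error. Let $R_\theta(\mathbf f)=E\,V_\theta(\mathbf f(\mathbf X),Y)$, let $R_\theta^*$ be its infimum over measurable functions, and put

$$A_\theta(\lambda)=\inf_{\mathbf f\in\mathcal H^k}\{R_\theta(\mathbf f)+\lambda\|\mathbf f\|^2\}.$$

**Theorem 4.** *For $0<\theta\le1$ and every distribution, the solution of (3.1) satisfies both*

$$E\operatorname{err}(\hat{\mathbf f})-\operatorname{err}^*\le\frac k\theta\Big\{A_\theta(\lambda)-R_\theta^*+\frac2{n\lambda}\Big\} \tag{3.2}$$

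*and*

$$E\operatorname{err}(\hat{\mathbf f})\le\frac1{1-\theta+\theta/k}\Big\{A_0(\lambda)+\frac2{n\lambda}\Big\}. \tag{3.3}$$

*If $\mathcal H$ is dense in $L^1(P_{\mathbf X})$, $\theta$ is fixed, $\lambda\to0$, and $n\lambda\to\infty$, then $E\operatorname{err}(\hat{\mathbf f})\to\operatorname{err}^*$.*

The braces in (3.3) contain the corresponding bound for the Crammer–Singer machine. The choice $\theta=1/2$ retains that bound within a factor of two and adds (3.2). For instance, if a function of norm $B$ separates the classes with margin one, then $\lambda=\sqrt{2/n}/B$ gives expected error at most $6B/\sqrt n$, whatever the value of $k$.

## 4. EXAMPLES

### 4.1 NO DOMINATING CLASS

Let $\mathbf p=(0.40,0.35,0.25)$. The sum-to-zero minimizer of the Crammer–Singer risk is $(0,0,0)$. With $\theta=1/2$, the cyclic margins are $5/6$ against the next label and $2/3$ against the previous one. The zero vector now has risk $5/6$. The minimal risk is $4/5$, and it is attained at $(1/6,-1/6,0)$, which selects the Bayes label. The two lower scores follow the circle and do not rank the other classes by probability.

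### 4.2 THREE CLASSES ON A LINE

Place classes 1, 2, 3 at $x=-1,0,1$, with probabilities $0.45,0.10,0.45$. The scores $(-2x,1,2x)$ have zero cyclic loss, so every affine minimizer makes no errors.

Now consider (2.3) with $\gamma\le1/2$. An affine sum-to-zero function that is correct at $0$ has $u_2(0)\ge0$. Then $[1+u_2(-1)]_++[1+u_2(1)]_+\ge2$, so its risk is at least $0.45$. The affine function with values $(2,-1,-1)$ at $-1$ and $(-1,-1,2)$ at $1$ has risk $0.3$. Hence every affine minimizer of every Fisher consistent reinforced loss misclassifies the middle class.

## 5. DISCUSSION

The inconsistency of the Crammer–Singer loss comes from the exact equality of its margins. The price of removing it is that the fitted classifier depends on an ordering of the labels. Theorems 1 and 4 hold for every ordering. We have not studied how to choose the ordering or $\theta$ from data, and we make no claim about empirical accuracy.

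The scope of Theorem 3 should be kept in mind. It concerns machines with $k$ scores. One-versus-one voting uses sums of hinges and has both properties, but fits $k(k-1)/2$ functions. Part (b) bounds the size of the usual slack formulation and is not a bound on running time, since sorting or further auxiliary variables can handle exponentially many affine pieces.

## APPENDIX: PROOFS

### A.1 THE CYCLIC LOSS

Put $U_y=\max_{j\ne y}\{\theta-\theta d(y,j)/k+f_j-f_y\}$, so that $V_\theta(\mathbf f,y)=[1-\theta+U_y]_+$.

**Lemma A.1.** *If $|S|\ge2$, then $\sum_{y\in S}U_y\ge\theta(|S|-1)$.*

**Proof:** Bound each $U_y$ below by taking $j$ to be the successor of $y$ in $S$. The score differences cancel, and the distances add up to $k$. □

**Proof of Theorem 1:** Let $p_i=p_{\max}$, and define $f^i_j=-\theta d(j,i)/k$. For $y\ne i$ we have $d(y,j)+d(j,i)\ge d(y,i)$, with equality at $j=i$. Also $d(i,j)+d(j,i)=k$ for $j\ne i$. Hence at $\mathbf f^i$ we have $U_i=0$ and $U_y=\theta$ for $y\ne i$, and the risk is $1-\theta p_{\max}$. Raising the $i$th score by $1-\theta$ gives risk $(2-\theta)(1-p_{\max})$. So $L^*(\mathbf p)$ is at most the stated minimum.

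Now take any $\mathbf f$ and $\hat y\in\operatorname{argmax}_jf_j$. Then $U_{\hat y}\le\theta-\theta/k$. There are two cases.

Suppose first that all $U_y\ge0$, and put $\tau_y=[1-U_y/\theta]_+\in[0,1]$. We have $\sum_y\tau_y\le1$. This is clear if only one $\tau_y$ is positive, and otherwise follows from Lemma A.1 with $S=\{y:\tau_y>0\}$. Since $V_\theta(\mathbf f,y)\ge1-\theta\tau_y$ and $\tau_{\hat y}\ge1/k$,

$$L(\mathbf f;\mathbf p)\ge1-\theta\sum_yp_y\tau_y\ge1-\theta p_{\max}+\frac\theta k(p_{\max}-p_{\hat y}). \tag{A.1}$$

Suppose next that $U_y=-t<0$ for some $y$. Lemma A.1 applied to pairs gives $U_j\ge\theta+t$ for all $j\ne y$. Thus $y=\hat y$, and

$$L(\mathbf f;\mathbf p)\ge p_{\hat y}[1-\theta-t]_++(1-p_{\hat y})(1+t)\ge\min\{1-\theta p_{\hat y},\,(2-\theta)(1-p_{\hat y})\}. \tag{A.2}$$

The last step holds because the middle expression is minimized over $t\ge0$ at $t=0$ or $t=1-\theta$. If $p_{\hat y}<p_{\max}$, then $p_{\hat y}\le1/2$, and the minimum in (A.2) equals $1-\theta p_{\hat y}$.

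Together, (A.1) and (A.2) give the formula for $L^*$ and the inequality (2.4). Fisher consistency follows from (2.4).

For sharpness, let $\mathbf p$ be uniform on $\{1,\dots,k-1\}$, and let $\mathbf f=(0,\dots,0,s)$ with $s\downarrow0$. The left side of (2.4) is $1/(k-1)$. The excess risk tends to $(1-\theta/k)-(1-\theta/(k-1))=\theta/\{k(k-1)\}$. □

### A.2 THE CONSISTENT MARGINS

From now on $\mathbf p$ may be any nonzero nonnegative vector, since scaling does not change the minimizers. Minimizers exist because a convex piecewise linear function that is bounded below attains its infimum. We write $\mathbf e_j$ for the unit vectors and $\mathbf 1_S$ for the indicator vector of $S$.

Let $G_{\mathbf f}$ be the directed graph with an arc $y\to j$ whenever $j$ attains the maximum in (2.1). A *cycle* is a simple directed cycle, possibly a loop. The next lemma is the optimality condition for the transportation form of $L^*$ used by Nowak-Vila, Rudi, and Bach (2022).

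**Lemma A.2.** *The vector $\mathbf f$ minimizes $L(\cdot;\mathbf p)$ if and only if $\mathbf p=\sum_Cc_C\mathbf 1_C$ for some cycles $C$ of $G_{\mathbf f}$ and weights $c_C>0$. Consequently, $V_\Delta$ is Fisher consistent for $\psi$ if and only if, for each $\mathbf f$, the label $\psi(\mathbf f)$ lies on every cycle of $G_{\mathbf f}$.*

**Proof:** The subdifferential of $V_\Delta(\cdot,y)$ at $\mathbf f$ is the convex hull of the vectors $\mathbf e_j-\mathbf e_y$ with $y\to j$. Thus $\mathbf f$ is a minimizer exactly when the arcs carry a nonnegative flow with outflow and inflow $p_y$ at each $y$. Such flows are the nonnegative combinations of cycles.

Taking $\mathbf p=\mathbf 1_C$ shows that a consistent rule must choose a label on $C$. Conversely, a label on all cycles has coordinate $\sum_Cc_C$, which is the largest coordinate of $\mathbf p$. □

**Lemma A.3.** *If all arcs $y\to\sigma(y)$ of a permutation $\sigma$ of $S$ lie in $G_{\mathbf f}$, then $\sigma$ has maximum weight, and every permutation of $S$ of maximum weight lies in $G_{\mathbf f}$.*

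**Proof:** The score differences cancel along a permutation. Its weight is therefore at most $\sum_{y\in S}V_\Delta(\mathbf f,y)$, with equality exactly when its arcs lie in $G_{\mathbf f}$. □

**Proof of Theorem 2:** *Necessity.* Suppose that $V_\Delta$ is Fisher consistent for $\psi$. By Lemma A.2, deleting $\psi(\mathbf f)$ from $G_{\mathbf f}$ leaves an acyclic graph. Take a topological order of that graph and put $\psi(\mathbf f)$ first. Every cycle of $G_{\mathbf f}$ visits its labels in this order.

Let $\emptyset\ne T\subseteq S$ with $|S\setminus T|\le1$, and let $\mathbf f$ be a minimizer for $\mathbf p=\mathbf 1_S+\mathbf 1_T$. Write $\mathbf p=\sum_Cc_C\mathbf 1_C$ as in Lemma A.2. The cycles have a common label, so $\sum_Cc_C=p_{\max}=2$. Each of them therefore contains $T$ and is contained in $S$. A label in $S\setminus T$ has coordinate one, so it lies on some but not all of them. Hence $G_{\mathbf f}$ has a cycle with vertex set $S$ and a cycle with vertex set $T$.

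First take $T=S$. By Lemma A.3, every maximum-weight permutation of $S$ lies in $G_{\mathbf f}$. All its cycles contain $\psi(\mathbf f)$, so it is a single cycle, and it follows the order above. It is thus unique; call it $\sigma_S$.

Next take $T=S\setminus\{v\}$. By Lemma A.3, the two cycles found above are $\sigma_S$ and $\sigma_T$. They follow the same order, so $\sigma_T$ is obtained from $\sigma_S$ by skipping $v$. Arrange the labels according to $\sigma_{\{1,\dots,k\}}$. By downward induction, every $\sigma_S$ is the successor permutation.

*Sufficiency.* Number the labels along the circle, and fix $\mathbf f$. Give each arc $y\to j$ of $G_{\mathbf f}$ the value $\omega_{yj}=I(j\le y)$. Every cycle has total value at least one. By Lemma A.3 and the hypothesis, a nonempty family of disjoint cycles of $G_{\mathbf f}$ must be a single successor permutation. Its total value is then exactly one.

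Consider the assignment problem whose allowed pairs are the arcs of $G_{\mathbf f}$, with values $\omega_{yj}$, together with the remaining pairs $(y,y)$, with value zero. It is feasible, and its maximum is at most one. Egerváry's theorem states that a feasible assignment problem with integer values has an integer optimal dual solution (Schrijver 2003, chap. 17). Thus there are integers $a_y,b_j$ with

$$a_y+b_j\ge\omega_{yj}\ \text{ on all allowed pairs},\qquad\sum_y(a_y+b_y)\le1.$$

The integers $z_y=a_y+b_y$ are nonnegative, so at most one is nonzero. Summing the inequalities around any cycle $C$ of $G_{\mathbf f}$ gives $\sum_{y\in C}z_y\ge1$. Hence one label lies on every cycle. Let $\psi(\mathbf f)$ be such a label and apply Lemma A.2. □

### A.3 THE LOWER BOUNDS

Throughout this section $V$ is a piecewise linear loss. Call it *separating* if, whenever $y$ is the unique argmax of $\mathbf c$, we have $V(t\mathbf c,y)=0$ for all large $t$.

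**Lemma A.4.** *If $V$ is Fisher consistent and linearly consistent, then it is separating.*

**Proof:** Let $V^\infty(\cdot,y)$ be the maximum of the linear parts of the affine functions that define $V(\cdot,y)$. The difference $V-V^\infty$ is bounded.

Suppose that $V^\infty(\mathbf c,y)\le0$ whenever $y$ is the unique argmax of $\mathbf c$. Then $V(\cdot,y)$ is nonincreasing in all such directions. If $V(\mathbf z,y)=0$, then $t\mathbf c-\mathbf z$ is such a direction for large $t$, and so $V(t\mathbf c,y)=0$. It therefore suffices to rule out $V^\infty(\mathbf c,y_0)>0$ for a vector $\mathbf c$ with unique argmax $y_0$.

Suppose such a vector exists. Let $E$ be the sum-to-zero subspace, and take $\mathbf c\in E$. Use as inputs the points of $E$ with a unique argmax, labeled by that argmax. Call an affine map $\mathbf f:E\to E$ correct at an input if it gives the label a largest score.

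If $\mathbf f$ is correct at all inputs, then by continuity $f_i-f_j$ vanishes on $\{x_i=x_j=\max_lx_l\}$. Thus $f_i-f_j=t_{ij}(x_i-x_j)$ with $t_{ij}\ge0$. Adding these identities over triples shows that all $t_{ij}$ are equal, so $\mathbf f(\mathbf x)=t\mathbf x$. Hence $V^\infty(\mathbf f(\mathbf c),y_0)>0$ unless $\mathbf f=0$.

Fix a norm on affine maps. By compactness of its unit sphere, there are a finite set $\Xi\ni\mathbf c$ of inputs and $\eta>0$ such that

$$V^\infty(\mathbf f(\mathbf c),y_0)\ge\eta\|\mathbf f\|\quad\text{for every affine }\mathbf f\text{ correct on }\Xi. \tag{A.3}$$

Choose inputs $\mathbf x^1,\mathbf x^2$ with labels 1 and 2, and let $\mathbf p=(2/3,1/3,0,\dots,0)$. Spread mass $\delta$ uniformly on $\Xi$, and put mass $(1-\delta)p_j$ at $\delta^2\mathbf x^j$ for $j=1,2$. This distribution is linearly separable, so it has a minimizer $\mathbf f$ that is correct on the support.

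Comparison with a constant function bounds the risk of $\mathbf f$ by $L^*(\mathbf p)+O(\delta)$. By (A.3), $\|\mathbf f\|=O(1/\delta)$. So $\mathbf f(\delta^2\mathbf x^1)$ is within $O(\delta)$ of $\mathbf u=\mathbf f(\delta^2\mathbf x^2)$. Since $V$ is Lipschitz and nonnegative, $L(\mathbf u;\mathbf p)\le L^*(\mathbf p)+O(\delta)$.

However, $u_2=\max_ju_j$. The minimum of $L(\cdot;\mathbf p)$ over this polyhedral cone is attained, and it exceeds $L^*(\mathbf p)$ by Fisher consistency. This is a contradiction for small $\delta$. □

Let $V$ be separating, and let $\mathbf a$ be the gradient of an affine minorant of $V(\cdot,y)$. Then $\mathbf a^T\mathbf c\le0$ whenever $c_y=\max_jc_j$. Taking $\mathbf c=-\mathbf e_j$ and $\mathbf c=\pm\mathbf 1$ gives

$$a_j\ge0\ \ (j\ne y),\qquad\sum_ja_j=0. \tag{A.4}$$

In particular, $a_y<0$ unless $\mathbf a=0$.

A *kink direction* of a function is a normal vector of a hyperplane that contains a nonempty relatively open set of points of nondifferentiability. For a set $T$ of labels, $y\in T$, and $\mathbf u\in\mathbb R^T$, let $V^T(\mathbf u,y)$ be the infimum of $V(\mathbf f,y)$ over all extensions $\mathbf f$ of $\mathbf u$.

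**Lemma A.5.** *Let $V$ be separating and Fisher consistent for some rule. Then $V^T$ is a piecewise linear loss with the same two properties. It inherits symmetry and the property of being a sum of hinges. Its kink directions, padded with zeros, are kink directions of $V$.*

**Proof:** Write $V(\cdot,y)$ as a maximum of affine functions, including the zero function. By (A.4), those with a nonzero coefficient outside $T$ tend to $-\infty$ as the scores outside $T$ do. So $V^T(\cdot,y)$ is the maximum of the remaining ones.

Moreover, for $\mathbf u$ in a bounded set, $V^T(\mathbf u,y)=V(\mathbf f,y)$ for all $y\in T$ and all extensions with sufficiently negative scores outside $T$. This proves the assertion about kinks. Such an extension minimizes the risk of $V$ for every $\mathbf p$ supported on $T$ for which $\mathbf u$ minimizes the risk of $V^T$. Applying the rule to it gives consistency.

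Symmetry and separation follow from the definition. For a sum of hinges, $V^T$ retains exactly the hinges whose gradients are supported on $T$. □

The next proof uses a dimension count in the spirit of Ramaswamy and Agarwal (2016).

**Lemma A.6.** *Let $V$ have $m\ge3$ labels and be Fisher consistent for some rule $\psi$. For small $\epsilon>0$, let $F\subset\mathbb R^m$ be the set of minimizers for $\mathbf p=(1,\dots,1,\epsilon)$. Then:*

*(i) every point of $F$ minimizes $\sum_{y<m}V(\cdot,y)$;*

*(ii) the affine hull of $F$ is a hyperplane, and every subgradient of $V(\cdot,m)$ at a relative interior point of $F$ is a nonzero normal to it.*

**Proof:** The set

$$Q=\{\mathbf z:\ \text{for some }\mathbf f,\ z_y\ge V(\mathbf f,y)\text{ for all }y\}$$

is a polyhedron, and $L^*(\mathbf p)=\min_{\mathbf z\in Q}\mathbf p^T\mathbf z$. Thus $L^*$ is affine in $\epsilon$ on some interval $[0,\epsilon_0]$ with $\epsilon_0<1$. Fix $\epsilon\in(0,\epsilon_0)$.

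For $\mathbf f\in F$, the risk is an affine function of the last weight. It lies above $L^*$ and touches it at $\epsilon$, so the two agree on $[0,\epsilon_0]$. This proves (i), and shows that the slope $V(\mathbf f,m)$ is constant on $F$. The constant is positive, since otherwise $\mathbf f$ would also be a minimizer for $\mathbf e_m$, forcing $\psi(\mathbf f)=m$. Every subgradient of $V(\cdot,m)$ at a relative interior point of $F$ is therefore nonzero and orthogonal to $F$.

It remains to show that $\dim F\ge m-1$. The risk is constant on $F$, so each convex function $V(\cdot,y)$ is affine there. These functions map $F$ onto the face $\Phi$ of $Q$ that minimizes $\mathbf p^T\mathbf z$.

If $\boldsymbol\delta$ is small and orthogonal to the directions of $\Phi$, then $\Phi$ is also optimal for $\mathbf p\pm\boldsymbol\delta$. For $\mathbf f\in F$, the label $\psi(\mathbf f)$ is then a Bayes label for both vectors. This forces $\delta_1=\dots=\delta_{m-1}$. Hence $\dim\Phi\ge m-2$. The set $F$ also contains the direction $\mathbf 1$, along which the losses are constant, so $\dim F\ge m-1$. □

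**Proof of Theorem 3:** By Lemma A.4, $V$ is separating.

(a) Suppose that $V$ is a sum of hinges. By Lemma A.5 we may assume $k=3$, with consistency for some rule. Discard constant hinges, which must be zero. The gradient of each remaining hinge satisfies (A.4). Take $F$ as in Lemma A.6, a relative interior point $\mathbf f$, and a subgradient $\mathbf g$ of $V(\cdot,3)$ at $\mathbf f$.

Let $\mathcal A$ be the set of hinges of labels 1 and 2 with $a_3>0$. Each of them vanishes on $F$. Otherwise, lowering the third score would reduce $V(\cdot,1)+V(\cdot,2)$, contrary to Lemma A.6(i).

It follows that $V^{\{1,3\}}(\cdot,1)$ vanishes at $(f_1,f_3)$. By consistency, $V^{\{1,3\}}(\cdot,3)$ cannot vanish there too. So label 3 has a hinge that is positive at $\mathbf f$ and whose gradient is a positive multiple of $\mathbf e_1-\mathbf e_3$. By (A.4), $g_1>0$. In the same way, $g_2>0$.

Raising $f_3$ slightly decreases $V(\cdot,3)$ strictly. Since $\mathbf f$ is a minimizer, some hinge in $\mathcal A$ must then increase, so $\mathbf a^T\mathbf f+b=0$ for that hinge. This affine function is nonpositive on $F$ and zero at a relative interior point. Hence it is zero on $F$, and $\mathbf a$ is a nonzero multiple of $\mathbf g$ by Lemma A.6(ii). Thus $a_1$ and $a_2$ have the same strict sign. But the hinge belongs to label 1 or 2, so by (A.4) one of them is negative and the other is nonnegative. This is a contradiction.

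(b) Let $|T|\ge3$ and $j\in T$. Apply Lemma A.6 to $V^T$, with $j$ as the last label. The normal $\mathbf g$ has $g_j<0$ by (A.4). The set $F$ is invariant under permutations of $T\setminus\{j\}$. Such a permutation takes $\mathbf g$ to a normal with the same $j$th coordinate, so it fixes $\mathbf g$. Therefore $\mathbf g$ is proportional to

$$\mathbf e_j-\mathbf 1_T/|T|. \tag{A.5}$$

A convex piecewise linear function that is differentiable at a minimizer is constant nearby. Since $F$ has empty interior, the risk is nondifferentiable throughout $F$. So (A.5) is a kink direction of some $V^T(\cdot,y)$, and hence of some $V(\cdot,y)$.

No two of the vectors (A.5) are proportional, and there are

$$\sum_{m=3}^km\binom km=k(2^{k-1}-k)$$

of them. By symmetry, all labels have the same number of kink directions up to scale. This number is therefore at least $2^{k-1}-k$. A sum of maxima built from $N$ affine functions is differentiable outside at most $\binom N2$ hyperplanes. Hence $\binom N2\ge2^{k-1}-k$. □

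### A.4 CONVERGENCE

**Proof of Theorem 4:** We use the stability argument of Bousquet and Elisseeff (2002). The loss at one observation is $\sqrt2$-Lipschitz on $\mathcal H^k$, and (3.1) is $2\lambda$-strongly convex. Let $\hat{\mathbf f}'$ be the solution after one observation is replaced. Adding the two strong convexity inequalities gives

$$2\lambda\|\hat{\mathbf f}-\hat{\mathbf f}'\|^2\le\frac{2\sqrt2}{n}\|\hat{\mathbf f}-\hat{\mathbf f}'\|.$$

The loss at any point thus changes by at most $2/(n\lambda)$. By exchangeability, $E\,R_\theta(\hat{\mathbf f})$ exceeds the expected training loss by at most this amount. The expected training loss is at most $A_\theta(\lambda)$, so

$$E\,R_\theta(\hat{\mathbf f})\le A_\theta(\lambda)+\frac2{n\lambda}.$$

Integrating (2.4) now gives (3.2). A misclassified point has loss at least $1-\theta+\theta/k$, and $A_\theta\le A_0$. This gives (3.3).

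Finally, the minimizers in the proof of Theorem 1 define a bounded measurable function with risk $R_\theta^*$. If $\mathcal H$ is dense in $L^1(P_{\mathbf X})$, the Lipschitz property gives $A_\theta(\lambda)\to R_\theta^*$ as $\lambda\to0$. The last assertion follows from (3.2). □
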